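# Minimax Regret for Online Learning of Schrödinger Bridges with One Regular Marginal

Claude

*Autonomous unpublished manuscript*

## Abstract

Schrödinger bridge (SB) solvers are often trained on data that arrive sequentially and need not be stationary. We determine the minimax regret of this task, up to constant factors, when one marginal is regular. That marginal is known and has a density bounded above and below on a convex body in $\mathbb R^d$. The other is an arbitrary stream of points in the unit ball, and the loss is the standard semi-dual objective. For every horizon $T$ and every volatility $\varepsilon\in[0,1]$, the minimax regret has order

$$\sum_{1\le k\le \min\{T,\ \varepsilon^{-d/2}\}} k^{-2/d}\log(1+T/k),$$

with constants depending only on $d$ and the regular marginal. The regret is therefore logarithmic in $T$, with a sharp constant that is at most polynomial in $1/\varepsilon$. For unregularized transport it is $\log T$, $\log^2T$ and $T^{1-2/d}$ in dimensions $1$, $2$ and $d\ge3$. One parameter-free rule attains all these rates, and the lower bound already holds for i.i.d. streams. If the fixed marginal is disconnected, regret of order $\sqrt T$ can persist for exponentially long.

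## 1 Introduction

The Schrödinger bridge is the most likely evolution of Brownian particles between two prescribed distributions. It has become a standard model for generation and unpaired translation. Most of its learning guarantees assume independent samples from fixed marginals, so they do not cover data that drift, arrive in sorted order, or react to the learner.

Han et al. (2025) proposed to study this robustness through online learning. They apply online mirror descent (OMD) to estimates supplied by an external solver, and give an $O(\sqrt T)$ regret bound under a logarithmic Sobolev inequality and boundedness conditions. One of their experiments goes beyond that theory. A rotating filter reveals one marginal a sector at a time, while the other marginal stays fixed. This raises a basic question: **how well can a bridge be learned from the raw stream, if nothing is assumed about its order or distribution?**

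General online convex optimization gives two incomplete answers. Bounds for Lipschitz losses are no better than $\sqrt T$. Strong convexity gives $e^{O(1/\varepsilon)}\log T$, which is uninformative at small volatility. The curvature of the accumulated loss is governed by the bridge fitted to the past data, and an adversary can make that bridge highly irregular.

In this paper, we answer the question when the fixed marginal is known and has a density bounded above and below on a convex body. We bound the regret of a round by the cost of inserting one sample into the existing bridge. This cost can be large at some locations, but convexity controls its average whatever the past data. Table 1 lists the resulting rates.

**Table 1.** Order of the minimax regret under Assumption 1, for $T\ge2$ and $0\le\varepsilon\le1$. For $\varepsilon>0$, division by $\varepsilon$ converts the entries to relative entropy.

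| | $T\le\varepsilon^{-d/2}$, including $\varepsilon=0$ | $T\ge\varepsilon^{-d/2}$ |
|---|---|---|
| $d=1$ | $\log T$ | $\log T$ |
| $d=2$ | $\log^2T$ | $\log(2/\varepsilon)\log T$ |
| $d\ge3$ | $T^{1-2/d}$ | $\varepsilon^{1-d/2}\log(1+T\varepsilon^{d/2})$ |

**Our contributions.**

- For every regular fixed marginal, we prove the upper bounds in Table 1 for all streams in the unit ball. We match them using i.i.d. streams, so adversarial order costs only a constant factor in the worst case (§ 4).
- We show that some connectivity assumption is necessary. Two separated clusters can force regret of order $\sqrt T$ until $T=e^{\Omega(1/\varepsilon)}$ (§ 4).
- We derive relative entropy guarantees for time-varying sources, and for the dual average of the predictions under a fixed source. They use one sample per round and no external solver (§ 5).

## 2 Related Work

**Online and stochastic SB.** The regret of Han et al. (2025) concerns the reverse relative entropy to supplied estimates. Our loss is the LightSB objective (Korotin et al., 2024), which measures forward relative entropy and can be evaluated from a sample. The two bounds thus concern different games. Genevay et al. (2016) and Mensch and Peyré (2020) treat independent samples. Guo et al. (2022) study online optimization over measures, where transport supplies the geometry of the updates. For $d=1$, $\varepsilon=0$ and a uniform target, our loss is essentially the continuous ranked probability score, whose fast online rates are known (V'yugin and Trunov, 2019). We know of no earlier sharp regret bound for $d\ge2$.

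**Statistical rates.** For independent samples, Rigollet and Stromme (2025) obtain parametric rates with constants exponential in $1/\varepsilon$. Stromme (2023) and Pooladian and Niles-Weed (2024) obtain polynomial constants governed by intrinsic dimension. Puchkin et al. (2025) prove nearly fast rates for parametric potentials under a mixing reference. For the quadratic cost with $d>4$, Leung et al. (2026) identify the minimax squared Hellinger risk as $1\wedge n^{-1/2}\varepsilon^{-d/4}$, up to logarithms. These results do not address adversarial streams.

**Convexity and transport.** Strong convexity of the semi-dual under a regular marginal underlies the work of Delalande and Mérigot (2023) and Chizat et al. (2024). Letrouit and Mérigot (2024) glue local inequalities along chains of sets. Our local inequality is the transport inequality of Bobkov and Ledoux (2000); see also Cordero-Erausquin (2017). We also use the parameterization of Minty (1962) and integrated Hessian bounds for convex functions. Carlier et al. (2023) applied both to entropic transport.

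**Learning theory.** Our rule is the last-step minimax algorithm of Takimoto and Warmuth (2000). Expressing regret through Jensen gaps follows Abernethy et al. (2009). Integrals of maximized likelihoods go back to Shtarkov (1987), and Dirichlet priors are standard in universal coding. Our contribution is the sharp evaluation of these quantities for bridges, uniformly over the past data and $\varepsilon$.

## 3 General Properties of the Online Bridge Problem

**Notation.** Let $\mathbb B(y,r)$ denote a closed ball and let $\mathcal X=\mathbb B(0,1)\subset\mathbb R^d$. For a measure $k$ we write $k(f)=\int f\,dk$, and $\bar k$ for its mean. Mutual information is $I(X;Y)$. The Bregman divergence of a function $u$ is

$$B_u(z,y)=u(z)-u(y)-\langle\nabla u(y),z-y\rangle .$$

The SB problem is symmetric in its marginals. We call the streaming marginal the source and the fixed marginal the target.

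**Assumption 1 (Regular target).** The set $\mathcal Y\subset\mathcal X$ is compact and convex, and contains a ball $\mathbb B(y_0,r_0)$ with $r_0>0$. Let $\mathfrak m$ be its uniform probability measure. The target $\nu$ is known to the learner and satisfies $a\mathfrak m\le\nu\le a^{-1}\mathfrak m$ for some $a\in(0,1]$.

No continuity of the density is required. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $(d,r_0,a)$.

**Potentials and losses.** For $\psi\in C(\mathcal Y)$ and $\varepsilon>0$, define

$$\psi^\varepsilon(x)=\varepsilon\log\int e^{(\langle x,y\rangle-\psi(y))/\varepsilon}\nu(dy),\qquad \kappa^\psi_x(dy)=e^{(\langle x,y\rangle-\psi(y)-\psi^\varepsilon(x))/\varepsilon}\nu(dy).$$

Put $\psi^0(x)=\max_{y\in\mathcal Y}\{\langle x,y\rangle-\psi(y)\}$. The loss, the risk and the optimal risk are

$$\ell(\psi,x)=\nu(\psi)+\psi^\varepsilon(x),\qquad L_\mu(\psi)=\int\ell(\psi,x)\,\mu(dx),\qquad \Phi(\mu)=\inf_\psi L_\mu(\psi).$$

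The loss is convex in $\psi$ and is unchanged when a constant is added to $\psi$.

**The static SB problem.** The costs $\frac12|x-y|^2$ and $-\langle x,y\rangle$ give the same bridge. We use the following standard result.

**Lemma 1 (Duality; Nutz, 2021).** *Let $\varepsilon>0$ and let $\mu$ be a probability measure on $\mathcal X$. Then $L_\mu$ has a minimizer $u$, unique on the support of $\nu$ up to a constant, and*

$$u(y)=\varepsilon\log\int e^{(\langle x,y\rangle-u^\varepsilon(x))/\varepsilon}\mu(dx).\tag{1}$$

*The bridge $\pi^\mu=\mu\otimes\kappa^u$ has marginals $\mu$ and $\nu$. It maximizes $\mathbb E\langle X,Y\rangle-\varepsilon I(X;Y)$ among their couplings, and the maximum is $\Phi(\mu)$.*

We call $u$ the potential of $\mu$. Formula (1) extends it to a smooth, convex, 1-Lipschitz function on $\mathbb R^d$, with $\nabla u(y)=\mathbb E_{\pi^\mu}[X\mid Y=y]$. Comparing densities gives

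$$L_\mu(\psi)-\Phi(\mu)=\varepsilon\,\mathrm{KL}(\pi^\mu\,\Vert\,\mu\otimes\kappa^\psi).\tag{2}$$

Let $\Psi$ be the compact convex set of convex 1-Lipschitz functions on $\mathcal Y$ with $\nu(\psi)=0$. We normalize potentials to lie in $\Psi$, so that $\Phi(\mu)=\min_\Psi L_\mu$. This identity also holds for $\varepsilon=0$, since replacing $\psi$ by $\max_{x\in\mathcal X}\{\langle x,\cdot\rangle-\psi^0(x)\}$ does not increase the loss. Moreover,

$$0\le\psi^0(x)-\psi^\varepsilon(x)\le C\varepsilon\log(2/\varepsilon)\qquad(\psi\in\Psi,\ x\in\mathcal X,\ 0<\varepsilon\le1).\tag{3}$$

For the upper bound, restrict the integral to $y^*+\varepsilon(\mathcal Y-y^*)$, where $y^*$ attains the maximum in $\psi^0(x)$.

**Definition 1 (Regret).** In round $t$, the learner chooses $\psi_t\in C(\mathcal Y)$ and then observes $x_t\in\mathcal X$. Put

$$V(x_{1:t})=\inf_\psi\sum_{s\le t}\ell(\psi,x_s),\qquad \mathrm{Reg}_T=\sum_{t\le T}\ell(\psi_t,x_t)-V(x_{1:T}),$$

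with $V(\varnothing)=0$. The minimax regret $\mathcal R_T$ is the infimum over learners of the supremum of $\mathrm{Reg}_T$ over streams.

The comparator is thus the exact bridge between the whole stream and $\nu$. It is not restricted to a parametric family.

## 4 Learning a Bridge from an Arbitrary Stream

We first reduce one round of the game to a transport problem, and then state the regret bounds. Full proofs are in Appendix A.

### 4.1 Regret as the cost of inserting one sample

The *last-step minimax rule* chooses a minimizer $\psi_t$ in

$$r_t:=\min_{\psi\in\Psi}\ \max_{x\in\mathcal X}\ \big\{\ell(\psi,x)-V(x_{1:t-1},x)+V(x_{1:t-1})\big\}.\tag{4}$$

By telescoping, its regret is at most $\sum_{t\le T}r_t$.

Fix $\varepsilon>0$ and $t\ge2$, and put $\lambda=t-1$. Let $\mu$ be the empirical measure of $x_{1:t-1}$ and let $u$ be its potential. For a probability measure $k$ on $\mathcal Y$, define the *insertion cost*

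$$\Gamma(k)=\max_{\psi\in\Psi}\big\{(k-\nu)(\psi-u)-\lambda\,[L_\mu(\psi)-L_\mu(u)]\big\}.$$

It is convex in $k$ and lies in $[0,4]$.

**Lemma 2 (Insertion).** *There is a probability measure $\rho$ on $\mathcal X$ with the following property. For every coupling $(X,Z)$ of $\rho$ and $\nu$ with $I(X;Z)<\infty$, writing $k_x=\mathrm{Law}(Z\mid X=x)$,*

$$r_t\le \Phi(\rho)-\big\{\mathbb E\langle X,Z\rangle-\varepsilon I(X;Z)\big\}+\mathbb E\,\Gamma(k_X).\tag{5}$$

If the new sample is sent to $k$, the old samples must be sent to

$$\sigma_k=\nu-(k-\nu)/\lambda .$$

Let $\mathcal T(\sigma)$ be the infimum of $\mathbb EB_u(Z',Z)$ over couplings with $Z\sim\nu$ and $Z'\sim\sigma$.

**Lemma 3 (Transport bound).** *If $\sigma_k\ge0$, then*

$$\Gamma(k)\le\lambda\,\mathcal T(\sigma_k)+\frac{\varepsilon}{\lambda}\,\chi^2(k\Vert\nu).\tag{6}$$

### 4.2 Minimax regret: theoretical analysis

With the convention $0^{-d/2}=\infty$, put

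$$N_t=\min\{t,\varepsilon^{-d/2}\},\qquad \Lambda_T=\sum_{1\le k\le N_T}k^{-2/d}\log(1+T/k).$$

Comparison with an integral shows that $\Lambda_T$ has the orders in Table 1.

**Theorem 1 (Minimax regret).** *Under Assumption 1, for all $T\ge1$ and $\varepsilon\in[0,1]$,*

$$c\,\Lambda_T\le\mathcal R_T\le C\,\Lambda_T .$$

For $n$ independent uniform points in a cube, the expected squared Wasserstein distance to the uniform law has order $1/n$, $(\log n)/n$ and $n^{-2/d}$ in dimensions $1$, $2$ and $d\ge3$. The planar case is due to Ajtai et al. (1984). At $\varepsilon=0$, the adversarial regret is thus the sum over $n\le T$ of these matching rates.

Theorem 1 follows from the next two propositions.

**Proposition 1 (Regret of one round).** *Under Assumption 1, for every history, every $t\ge1$ and every $\varepsilon\in[0,1]$,*

$$r_t\le\frac Ct\sum_{1\le k\le N_t}k^{-2/d}.$$

*Consequently, rule (4) satisfies $\mathrm{Reg}_T\le C\Lambda_T$ for every stream and every $T$.*

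*Sketch of Proof.* We spread the displaced mass outward along a chain of log-concave measures. A link on which $u$ is within $\theta$ of an affine function costs about $\theta/t$ times its maximal density. For every convex $u$, this density is at most of order $\theta^{-d/2}$ on average over the location of the new sample. For $d\ge3$ the finest scale dominates, and we adapt the links to the potentials. For $d=2$ all scales contribute equally, and we use links with bounded overlap. ∎

**Proposition 2 (Lower bound).** *Under Assumption 1, for every $T\ge1$ and $\varepsilon\in[0,1]$, there is a random finitely supported source $\rho$ with the following property. If the $x_t$ are i.i.d. from $\rho$, then every learner, possibly randomized, has $\mathbb E\,\mathrm{Reg}_T\ge c\Lambda_T$.*

*Sketch of Proof.* Up to an entropy correction, $\Phi$ is strongly concave with respect to $W_1$. We draw $\rho$ from a Dirichlet prior and reveal it one dyadic scale at a time. The Jensen gaps of the different scales then add. ∎

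The geometry in Assumption 1 cannot simply be dropped.

**Proposition 3 (Disconnected targets).** *Let $\varepsilon,q>0$. Let $\nu$ be any probability measure on the unit ball that gives mass $\frac12$ to each of $\{y_1\ge q\}$ and $\{y_1\le-q\}$. Then*

$$\mathcal R_T\ge q\sqrt{T/8}-\varepsilon Te^{-q/\varepsilon}.$$

## 5 The Last-Step Minimax Bridge

### 5.1 Guarantees in relative entropy

Identity (2) turns Proposition 1 into a statement about bridges. The sources below may vary adaptively, which includes a rotating filter.

**Corollary 1.** *Suppose Assumption 1 holds, $0<\varepsilon\le1$, and the learner uses (4). Let $\mu_t$ be the conditional law of $x_t\in\mathcal X$ given the past. For every fixed $\psi\in C(\mathcal Y)$,*

$$\mathbb E\sum_{t\le T}\mathrm{KL}(\pi^{\mu_t}\Vert\mu_t\otimes\kappa^{\psi_t})\le\mathbb E\sum_{t\le T}\mathrm{KL}(\pi^{\mu_t}\Vert\mu_t\otimes\kappa^{\psi})+\frac{C\Lambda_T}{\varepsilon}.$$

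*If every $\mu_t$ equals one fixed law $\mu$, then the dual average $\bar\psi=\frac1T\sum_t\psi_t$ satisfies*

$$\mathbb E\,\mathrm{KL}(\pi^\mu\Vert\mu\otimes\kappa^{\bar\psi})\le\frac{C\Lambda_T}{\varepsilon T}.$$

*Proof.* Take expectations in the regret bound against $\psi$ and apply (2). For the second claim, let $\psi$ be the potential of $\mu$ and use convexity of $L_\mu$. ∎

For $d\ge3$, the last bound is at most $C\varepsilon^{-d/2}\log(1+T)/T$, with no regularity assumption on $\mu$.

### 5.2 Algorithmic considerations

Rule (4) is a convex program that involves no step size and no horizon. For $\varepsilon>0$, its solution is the potential of the least favorable source $\rho$ in Lemma 2. Every prediction is therefore an exact Schrödinger potential. Evaluating the objective, however, requires the optimal value after each possible next sample.

A simpler rule suffices in one regime. Suppose $b$ is continuous and $b(y)\ge\Gamma(\delta_y)$ for all $y$. Then every $\psi\in\Psi$ satisfies

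$$\psi\le u+b+\lambda[L_\mu(\psi)-L_\mu(u)].$$

Since $\psi\mapsto\psi^\varepsilon$ reverses order, the prediction $u+b$ makes the braces in (4) at most $\nu(b)$ for every $x$. For $d\ge3$, Lemma 8 with $w=0$ gives an explicit bonus $b$. When $0<\varepsilon\le T^{-2/d}$, this rule has the optimal regret $O(T^{1-2/d})$ by (10), and it solves only one bridge problem per round.

## 6 Conclusion

We determined the minimax regret of learning a Schrödinger bridge between a bounded stream and a known regular marginal, jointly in the horizon and the volatility. The stream needs no stationarity, mixing or isoperimetry. Regularity of the fixed marginal alone makes adversarial streams no harder, in order, than the worst i.i.d. streams.

**Limitations.** The target is known, compactly supported and bounded below in density, which excludes a Gaussian target. Our constants grow at least exponentially with $d$. We do not analyze running time or projection onto Gaussian mixtures, and we report no experiments.

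**Future research.** Natural next cases are Gaussian targets and targets that are themselves observed one sample per round. It is also open whether a first-order method such as OMD attains the rates in Table 1.

## Appendix A. Theoretical Details and Proofs

By (3), the quantities $r_t$ and $\Phi$ are continuous at $\varepsilon=0$, the latter uniformly in the source. We therefore work with $0<\varepsilon\le1$ and obtain $\varepsilon=0$ as a limit. Since $|\ell|\le3$ on $\Psi\times\mathcal X$, we always have $r_t\le6$. This proves the bound on $r_t$ for any bounded range of $t$.

### A.1 Proofs of Lemmas 2 and 3

Both proofs use the Gibbs variational inequality

$$\ell(\psi,x)\ge\langle x,\bar k\rangle-(k-\nu)(\psi)-\varepsilon\,\mathrm{KL}(k\Vert\nu).\tag{7}$$

**Proof of Lemma 2.** Replace the maximum over $x$ in (4) by a maximum over probability measures on $\mathcal X$. The objective is continuous, convex in $\psi$ and affine in the measure. Both domains are compact and convex. By the minimax theorem, some $\rho$ satisfies

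$$r_t=\Phi(\rho)-\int\big[V(x_{1:t-1},x)-V(x_{1:t-1})\big]\rho(dx).$$

The bracket equals $\min_{\psi\in\Psi}\{\ell(\psi,x)+\lambda[L_\mu(\psi)-L_\mu(u)]\}$. By (7), it is at least

$$\langle x,\bar k_x\rangle-\varepsilon\,\mathrm{KL}(k_x\Vert\nu)-(k_x-\nu)(u)-\Gamma(k_x).$$

Integrate over $\rho$ and use $\int k_x\,\rho(dx)=\nu$. ∎

**Proof of Lemma 3.** Write $\sigma=\sigma_k$. Let $(X,Z)\sim\pi^\mu$, and generate $Z'\sim\sigma$ from $Z$ by any Markov kernel. Apply (7) to the conditional law of $Z'$ given $X$:

$$L_\mu(\psi)\ge\mathbb E\langle X,Z'\rangle-(\sigma-\nu)(\psi)-\varepsilon I(X;Z')-\varepsilon\,\mathrm{KL}(\sigma\Vert\nu).$$

We have $I(X;Z')\le I(X;Z)$ and $L_\mu(u)=\mathbb E\langle X,Z\rangle-\varepsilon I(X;Z)$. Also,

$$\mathbb E\langle X,Z'-Z\rangle=\mathbb E\langle\nabla u(Z),Z'-Z\rangle=(\sigma-\nu)(u)-\mathbb EB_u(Z',Z).$$

Optimizing the kernel gives

$$(\nu-\sigma)(\psi-u)-[L_\mu(\psi)-L_\mu(u)]\le\mathcal T(\sigma)+\varepsilon\,\mathrm{KL}(\sigma\Vert\nu).$$

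Multiply by $\lambda$ and use $\mathrm{KL}(\sigma\Vert\nu)\le\chi^2(\sigma\Vert\nu)=\lambda^{-2}\chi^2(k\Vert\nu)$. ∎

### A.2 Three consequences of convexity

**Lemma 4 (Chains).** *Let $v$ be a $C^1$ function such that $v-u$ is convex. Consider finitely many probability measures*

$$\gamma_j(dz)\propto e^{(\langle p_j,z\rangle-v(z))/\theta_j}\mathbf 1_{A_j}(z)\,\mathfrak m(dz),$$

*where $\theta_j>0$ and $A_j\subset\mathcal Y$ is convex with positive volume. Suppose $k-\nu=\sum_j\zeta_j$, where $\zeta_j(\mathcal Y)=0$ and $|\zeta_j|\le K\gamma_j$. Suppose the numbers $m_j\ge K/\lambda$ satisfy $\sum_jm_j\gamma_j\le\nu$. Then $\sigma_k\ge0$ and*

$$\lambda\,\mathcal T(\sigma_k)\le\frac{K^2}{\lambda}\sum_j\frac{\theta_j}{m_j}.$$

*Proof.* The measure $\gamma_j'=\gamma_j-\zeta_j/(\lambda m_j)$ is a probability measure, and

$$\mathrm{KL}(\gamma_j'\Vert\gamma_j)\le\chi^2(\gamma_j'\Vert\gamma_j)\le K^2/(\lambda m_j)^2.$$

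Let $(Z,Z')$ be the quadratic optimal coupling of $\gamma_j$ and $\gamma_j'$, and put $Z_\tau=(1-\tau)Z+\tau Z'\in A_j$. By McCann (1997), $\int f_\tau\log f_\tau$ is convex in $\tau$, where $f_\tau$ is the density of $Z_\tau$. Hence

$$0\le\mathrm{KL}(\mathrm{Law}(Z_\tau)\Vert\gamma_j)\le\tau\,\mathrm{KL}(\gamma_j'\Vert\gamma_j)-\frac1{\theta_j}\mathbb E\big[(1-\tau)v(Z)+\tau v(Z')-v(Z_\tau)\big].$$

Dividing by $\tau$ and letting $\tau\downarrow0$ gives the Bobkov–Ledoux inequality

$$\mathbb EB_u(Z',Z)\le\mathbb EB_v(Z',Z)\le\theta_j\,\mathrm{KL}(\gamma_j'\Vert\gamma_j).$$

Move each $m_j\gamma_j$ to $m_j\gamma_j'$ in this way, and leave the rest of $\nu$ in place. The resulting measure is $\sigma_k$, and the costs add. ∎

**Lemma 5 (Maximized likelihood).** *Let $0<\theta\le2$, let $v\in C(\mathcal Y)$, and let $\varpi$ be a probability measure on $\mathcal Y$. Let $f_p\propto e^{(\langle p,\cdot\rangle-v)/\theta}$ be a probability density with respect to $\varpi$. Then*

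$$\int\max_{|p|\le2}f_p\,d\varpi\le C\theta^{-d/2}.$$

*Proof.* Cover $\mathbb B(0,3)$ by at most $C\theta^{-d/2}$ closed cubes of diameter $2\sqrt\theta$. For a cube $Q$, let $S_Q$ be the closed set of points $y\in\mathcal Y$ that have a maximizer $p$ with $p+y\in Q$. These sets cover $\mathcal Y$.

If $S_Q$ is nonempty, fix one such pair $(p',y')$. For any other such pair $(p,y)$,

$$\frac{f_p(y)}{f_{p'}(y)}\le\frac{f_p(y)f_{p'}(y')}{f_{p'}(y)f_p(y')}=e^{\langle p-p',y-y'\rangle/\theta}\le e^{|p+y-p'-y'|^2/(4\theta)}\le e .$$

Thus $S_Q$ contributes at most $e\int f_{p'}\,d\varpi=e$ to the integral. ∎

**Lemma 6 (Average curvature).** *Let $f$ be $C^1$, convex and 1-Lipschitz on $\mathbb R^d$. Put $O_f(y,s)=\max_{|z-y|\le s}B_f(z,y)$. Then $\int O_f(y,s)\,\nu(dy)\le Cs^2$ for all $s>0$.*

*Proof.* Put $h=s\sqrt d$. The ball $\mathbb B(0,s)$ lies in the convex hull of the points $\pm he_i$. Since $B_f(\cdot,y)$ is convex and nonnegative,

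$$O_f(y,s)\le\sum_{i=1}^d\big[f(y+he_i)+f(y-he_i)-2f(y)\big].$$

Along any line parallel to $e_i$, the $i$th bracket integrates to $h^2$ times the total increase of $\partial_if$. This is at most $2h^2$. Integrate over the lines that meet $\mathcal Y$, and use the density bound on $\nu$. ∎

### A.3 Proof of Proposition 1 for $d\ge3$

Let $w$ be any smooth convex 1-Lipschitz function and put $v=u+w$. For $|p|\le2$, define on $\mathcal Y$

$$g_p=v-\langle p,\cdot\rangle-\min_{\mathcal Y}\big(v-\langle p,\cdot\rangle\big)\in[0,8],\qquad \gamma_{p,\theta}=H_\theta(p)\,e^{-g_p/\theta}\,\mathfrak m,$$

where $H_\theta(p)\ge1$ is the normalizing constant.

Let $y_p$ minimize $g_p$. Convexity gives $g_p(y_p+\tau(z-y_p))\le\tau g_p(z)$ for $\tau\in[0,1]$. A change of variables with $\tau=\theta/\theta'$ then gives $H_\theta\le(\theta'/\theta)^dH_{\theta'}$ for $\theta\le\theta'$. Taking $\theta'=2\theta$, and separately differentiating at $\theta'=\theta$, we obtain

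$$\gamma_{p,\theta}\le2^d\gamma_{p,2\theta},\qquad\gamma_{p,\theta}(g_p)\le d\theta.\tag{8}$$

Set

$$\theta_0=\max\{\varepsilon,\lambda^{-2/d}\},\qquad\theta_j=2^j\theta_0,\qquad\omega_j=2^{-j/4}/7\qquad(0\le j\le J),$$

where $J$ is the first index with $\theta_J\ge1$. Note that $\sum_j\omega_j\le1$. Write $H_j=H_{\theta_j}$ and define

$$M_j(y)=\max_{|p|\le2}H_j(p)e^{-g_p(y)/\theta_j},\qquad \beta(y)=\frac1\lambda\sum_{j=0}^J\frac{\theta_jM_j(y)}{\omega_j}.\tag{9}$$

Lemma 5 and $d\ge3$ give

$$\nu(\beta)\le\frac C\lambda\sum_j\theta_j^{1-d/2}\,2^{j/4}\le\frac{C\theta_0^{1-d/2}}{\lambda}.\tag{10}$$

**Lemma 7 (Tempering).** *There is a constant $c_0>0$ with the following property. Let $|p|\le2$ and $0\le i\le J$, and let $k\le a^{-2}\gamma_{p,\theta_i}$ be a probability measure. If $H_j(p)\le c_0\lambda\omega_j$ for all $i\le j\le J$, then*

$$\Gamma(k)\le\frac C\lambda\sum_{j=i}^J\frac{\theta_jH_j(p)}{\omega_j}.$$

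*Proof.* Write $\gamma_j=\gamma_{p,\theta_j}$. Put $k_{i-1}=k$, $k_j=\gamma_j$ for $i\le j<J$, and $k_J=\nu$. Let $\zeta_j=k_{j-1}-k_j$ for $i\le j\le J$. By (8) and $\nu\le a^{-1}e^8\gamma_J$, we have $|\zeta_j|\le K\gamma_j$ with $K=\max\{a^{-2},2^d,a^{-1}e^8\}$.

Take $m_j=a\omega_j/H_j(p)$, so that $m_j\gamma_j\le\omega_j\nu$. With $c_0=a/K$, the hypothesis gives $m_j\ge K/\lambda$. Lemma 4 therefore bounds the first term of (6). For the second term, $\varepsilon\chi^2(k\Vert\nu)\le a^{-3}\theta_iH_i(p)$. ∎

**Lemma 8 (Point masses).** *For every $y\in\mathcal Y$, we have $\Gamma(\delta_y)\le C(\theta_0+\beta(y))$.*

*Proof.* Let $i\in\{0,\dots,J+1\}$ be the smallest index such that $M_j(y)\le c_0e^{-d}\lambda\omega_j$ for all $i\le j\le J$. If $i\ge1$, this inequality fails at $j=i-1$, and so $\theta_{i-1}\le C\beta(y)$. If $i=J+1$, the lemma follows from $\Gamma\le4$ and $\theta_J\ge1$. We may therefore assume $i\le J$, and then

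$$\theta_i\le\theta_0+C\beta(y).$$

Let $p$ attain $M_i(y)$ and put $k=\gamma_{p,\theta_i}$. The gradient in $p$ of the log-density at $y$ is $(y-\bar k)/\theta_i$. Optimality over $|p|\le2$ therefore gives $\langle p,y-\bar k\rangle=2|y-\bar k|$.

For a convex 1-Lipschitz function $f$, Jensen's inequality gives

$$\Delta(f):=k(f)-f(y)+|y-\bar k|\ge0.$$

By the choice of $p$,

$$\Delta(u)+\Delta(w)=k(g_p)-g_p(y).$$

Together with (8), this yields $\Delta(u)\le d\theta_i$ and $g_p(y)\le d\theta_i$.

For $\psi\in\Psi$, the first bound gives

$$(\delta_y-k)(\psi-u)=\Delta(u)-\Delta(\psi)\le d\theta_i.$$

Hence $\Gamma(\delta_y)\le\Gamma(k)+d\theta_i$. The second bound gives $H_j(p)\le e^dM_j(y)\le c_0\lambda\omega_j$ for $j\ge i$. Lemma 7 now shows that $\Gamma(k)\le C\beta(y)$. ∎

Now let $w$ be the potential of the measure $\rho$ in Lemma 2. Using the coupling $\pi^\rho$ in (5) gives $r_t\le\mathbb E\,\Gamma(\kappa^w_X)$.

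**Case $\varepsilon\le\lambda^{-2/d}$.** Convexity of $\Gamma$, Lemma 8 and (10) give

$$r_t\le\int\Gamma(\delta_y)\,\nu(dy)\le C\lambda^{-2/d}.$$

**Case $\varepsilon>\lambda^{-2/d}$.** Here $\theta_0=\varepsilon$. Draw $Y\sim\nu$. Given $Y$, draw $X$ from $\pi^\rho(\cdot\mid Y)$ and, independently, $X'$ from $\pi^\mu(\cdot\mid Y)$. The conditional law of $Y$ given $(X,X')$ is $\hat\gamma_P$, where $P=X+X'$ and

$$\hat\gamma_p\propto e^{-g_p/\varepsilon}\,\nu,\qquad\hat\gamma_p\le a^{-2}\gamma_{p,\varepsilon}.$$

Since $\kappa_X^w=\mathbb E[\hat\gamma_P\mid X]$, convexity gives $r_t\le\mathbb E\,\Gamma(\hat\gamma_P)$. We claim that

$$\Gamma(\hat\gamma_p)\le C\,\hat\gamma_p(\beta)\qquad(|p|\le2).\tag{11}$$

By (8), $\hat\gamma_p(g_p)\le a^{-2}d\varepsilon$. Jensen's inequality in (9) then gives $\hat\gamma_p(M_j)\ge e^{-d/a^2}H_j(p)$ for every $j$. Thus

$$E(p):=\frac1\lambda\sum_j\frac{\theta_jH_j(p)}{\omega_j}\le C\,\hat\gamma_p(\beta).$$

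If $H_j(p)\le c_0\lambda\omega_j$ for all $j$, Lemma 7 gives $\Gamma(\hat\gamma_p)\le CE(p)$, which proves (11). Otherwise $E(p)\ge c_0\theta_0$. In that case convexity and Lemma 8 give

$$\Gamma(\hat\gamma_p)\le C\big(\theta_0+\hat\gamma_p(\beta)\big)\le C\,\hat\gamma_p(\beta),$$

which again proves (11).

Since $\mathbb E\hat\gamma_P=\nu$, (10) and (11) yield $r_t\le C\varepsilon^{1-d/2}/\lambda$. In both cases $r_t\le CN_t^{1-2/d}/t$, as required. ∎

### A.4 Proof of Proposition 1 for $d\le2$

Let $C_*\ge1$ be a large constant, fixed below. We may assume $\lambda\ge C_*$. Put

$$s=\max\{\varepsilon,(C_*/\lambda)^{1/d}\}\le1,$$

and choose $J\ge0$ with $s/2<2^{-J}\le s$. Partition $\mathcal Y$ into the Voronoi cells of a maximal $s$-separated subset. Each cell $Q$ has diameter at most $2s$. It contains the copy of $\mathcal Y$ shrunk by the factor $s/5$ toward its site, so $\mathfrak m(Q)\ge(s/5)^d$.

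**The coupling.** Let $w$ be the potential of $\rho$ and let $(X,Y)\sim\pi^\rho$. If $s=\varepsilon$, put $Z=Y$. Otherwise, draw $Z$ from $\nu(\cdot\mid Q)$, where $Q$ is the cell of $Y$. In both cases $Z\sim\nu$ and $I(X;Z)\le I(X;Y)$. Hence

$$\Phi(\rho)-\big\{\mathbb E\langle X,Z\rangle-\varepsilon I(X;Z)\big\}\le\mathbb E\langle\nabla w(Y),Y-Z\rangle=\mathbb EB_w(Z,Y)\le C/\lambda.\tag{12}$$

Indeed, the expectation vanishes if $s=\varepsilon$. Otherwise Lemma 6 bounds it by $Cs^2\le C/\lambda$, since $d\le2$.

Write $k_x=\mathrm{Law}(Z\mid X=x)$ and $f_x=d\kappa_x^w/d\nu$. The function $\log f_x$ is $2/\varepsilon$-Lipschitz. Therefore, in both cases,

$$k_x(\cdot\mid Q)\le e^4\,\nu(\cdot\mid Q)\le Cs^{-d}\,\mathfrak m.\tag{13}$$

Averaging over cells does not increase $\chi^2$. Since $\mathbb Ef_X=1$, Lemma 5 gives

$$\varepsilon\,\mathbb E\chi^2(k_X\Vert\nu)\le\varepsilon\,\mathbb E\int f_X^2\,d\nu\le\varepsilon\int\max_{x\in\mathcal X}f_x\,d\nu\le C\varepsilon^{1-d/2}\le C.\tag{14}$$

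**The chain.** Fix $k=k_x(\cdot\mid Q)$ and any $y\in Q$. Choose a ball $D_0\subset\mathbb B(y_0,r_0)$ of radius $r_0/4$ whose distance from $y$ is at least $r_0/4$. Put $D_j=y+2^{-j}(D_0-y)\subset\mathcal Y$, and define

$$A_{-1}=\mathcal Y,\qquad A_j=\operatorname{conv}(D_j\cup D_{j+1})\quad(0\le j<J),\qquad A_J=\mathcal Y\cap\mathbb B(y,2s).$$

For every $j$, we have $\mathfrak m(A_j)\asymp2^{-dj}$ and $A_j\subset\mathbb B(y,2^{2-j})$. For $0\le j<J$, the distances from $y$ to points of $A_j$ lie in $[2^{-j-3}r_0,\,2^{1-j}]$. Consequently $\sum_j\mathbf 1_{A_j}\le C$.

Set

$$\theta_j(y)=O_u(y,2^{2-j})+4^{-j},\qquad\gamma_j\propto e^{-B_u(\cdot,y)/\theta_j(y)}\,\mathbf 1_{A_j}\,\mathfrak m .$$

The density of $\gamma_j$ is within a factor $e$ of the uniform density on $A_j$.

Put $k_{-1}=\nu$, $k_j=\mathfrak m(\cdot\mid D_j)$ for $0\le j\le J$, and $k_{J+1}=k$. Each $\zeta_j=k_{j+1}-k_j$ is supported in $A_j$. By (13) and the volume bounds, $|\zeta_j|\le K\gamma_j$ for a constant $K$.

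By bounded overlap, the masses $m_j=c\,2^{-dj}$ satisfy $\sum_jm_j\gamma_j\le\nu$ for a small constant $c$. Neither $K$ nor $c$ depends on $C_*$. Since $2^{-dJ}\ge2^{-d}C_*/\lambda$, we can fix $C_*$ so that $m_j\ge K/\lambda$ for every $j$. Lemma 4 with $v=u$ gives $\sigma_k\ge0$ and

$$\lambda\,\mathcal T(\sigma_k)\le\frac C\lambda\sum_{j=-1}^J2^{dj}\,\theta_j(y).$$

This holds for every $y\in Q$, so we may average it over $y\sim k$. The map $k\mapsto\mathcal T(\sigma_k)$ is convex, so we may also average over the cells. Finally we average over $X$. Since $\mathbb Ek_X=\nu$, Lemma 6 yields

$$\mathbb E\,\lambda\mathcal T(\sigma_{k_X})\le\frac C\lambda\sum_{j=-1}^J2^{(d-2)j}.\tag{15}$$

The sum is bounded for $d=1$. For $d=2$ it equals $J+2\le C\log(1+N_t)$. Substituting (12), (14) and (15) into (5) and (6) proves the bound on $r_t$.

In every dimension, summation now gives

$$\mathrm{Reg}_T\le C\sum_{1\le k\le N_T}k^{-2/d}\sum_{t=k}^T\frac1t\le C\Lambda_T .\qquad∎$$

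### A.5 Proof of Proposition 2

**Lemma 9 (Concavity in $W_1$).** *Let $\rho\ll\rho'$ be finitely supported probability measures on $\mathcal X$, and let $w$ be the potential of $\rho'$. Then*

$$L_\rho(w)-\Phi(\rho)\ge c\,W_1(\rho,\rho')^2-\varepsilon\,\mathrm{KL}(\rho\Vert\rho').$$

*Proof.* By (2) and the chain rule,

$$\varepsilon\,\mathrm{KL}(\pi^\rho\Vert\pi^{\rho'})=L_\rho(w)-\Phi(\rho)+\varepsilon\,\mathrm{KL}(\rho\Vert\rho').$$

It suffices to bound the left side from below by $cW_1^2$.

Let $f$ be $G$-Lipschitz. Given $y$, let $X,\tilde X$ be independent draws from $\pi^{\rho'}(\cdot\mid y)$, and let $\xi$ be independent and uniform on $\{\pm1\}^d$. Comparison of even moments gives $\cosh|z|\le\mathbb Ee^{\langle\xi,z\rangle}$ for every $z\in\mathbb R^d$. By symmetrization and (1),

$$\begin{aligned}\mathbb Ee^{(f(X)-\mathbb Ef(X))/\varepsilon}&\le\mathbb E\cosh\big(G|X-\tilde X|/\varepsilon\big)\le\mathbb Ee^{G\langle\xi,X-\tilde X\rangle/\varepsilon}\\&=\mathbb E\,e^{[w(y+G\xi)+w(y-G\xi)-2w(y)]/\varepsilon}\le e^{2O_w(y,G\sqrt d)/\varepsilon}.\end{aligned}$$

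Both bridges have second marginal $\nu$. Apply the Gibbs inequality conditionally on $y$, integrate, and use Lemma 6:

$$\varepsilon\,\mathrm{KL}(\pi^\rho\Vert\pi^{\rho'})\ge(\rho-\rho')(f)-CG^2.$$

Maximizing over $f$ and then over $G$ proves the lemma. ∎

**Reduction to Jensen gaps.** Let $\rho$ be random, and let the $x_t$ be i.i.d. from $\rho$. Put $\rho_t=\mathbb E[\rho\mid x_{1:t}]$, which is the conditional law of $x_{t+1}$. Any learner has expected loss at least $\mathbb E\Phi(\rho_t)$ in round $t+1$. Using a minimizer of $L_\rho$ as comparator gives $\mathbb EV(x_{1:T})\le T\,\mathbb E\Phi(\rho)$. Hence, for every $\varepsilon\ge0$,

$$\mathbb E\,\mathrm{Reg}_T\ge\sum_{t=0}^{T-1}\mathbb E[\Phi(\rho_t)-\Phi(\rho)].\tag{16}$$

**The prior.** Let $\mathcal Q_j$ be the partition of $[-d^{-1/2},d^{-1/2}]^d$ into $2^{dj}$ dyadic cubes. Fix $J\ge1$ and put $N=2^{dJ}$. Draw $\rho$ from the Dirichlet$(2,\dots,2)$ law on the $N$ centers of the cubes in $\mathcal Q_J$.

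Fix $t$. The posterior is Dirichlet with parameters $\alpha(x)=2+\#\{i\le t:x_i=x\}$, whose total is $n=2N+t$. Define the martingale

$$\rho^{(j)}=\mathbb E\big[\rho\mid x_{1:t},\,(\rho(Q))_{Q\in\mathcal Q_j}\big].$$

Then $\rho^{(0)}=\rho_t$ and $\rho^{(J)}=\rho$. For $x\in Q\in\mathcal Q_j$, we have $\rho^{(j)}(x)=\rho(Q)\alpha(x)/\alpha(Q)$.

If $w_j$ is the potential of $\rho^{(j)}$, the martingale property gives $\mathbb EL_{\rho^{(j+1)}}(w_j)=\mathbb E\Phi(\rho^{(j)})$. Apply Lemma 9 to each increment. The expected relative entropies are differences of expected entropies, so they telescope to

$$\mathbb E\,\mathrm{KL}(\rho\Vert\rho_t)\le\mathbb E\,\chi^2(\rho\Vert\rho_t)=\frac{N-1}{n+1}.$$

Therefore

$$\mathbb E[\Phi(\rho_t)-\Phi(\rho)]\ge c\sum_{j=0}^{J-1}\mathbb E\,W_1(\rho^{(j+1)},\rho^{(j)})^2-\frac{\varepsilon N}{n}.\tag{17}$$

**One scale.** For a cube $Q'\in\mathcal Q_{j+1}$ with parent $Q$, put

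$$F_{Q'}=\rho(Q')-\rho(Q)\,\alpha(Q')/\alpha(Q).$$

The function $\sum_{Q'}\operatorname{sign}(F_{Q'})\operatorname{dist}(\cdot,Q'^c)$ is 1-Lipschitz. Hence

$$W_1(\rho^{(j+1)},\rho^{(j)})\ge\sum_{Q'}|F_{Q'}|\sum_{x\in Q'}\frac{\alpha(x)}{\alpha(Q')}\operatorname{dist}(x,Q'^c).$$

Permuting the atoms inside $Q'$ preserves both the law of $(\rho,\alpha)$ and the value of $F_{Q'}$. In expectation, the inner sum may therefore be replaced by the uniform average over these atoms. That average is at least $c2^{-j}$.

Put $\alpha_1=\alpha(Q')$ and $\alpha_2=\alpha(Q)-\alpha_1$. Given the data, $U=\rho(Q')/\rho(Q)$ has the Beta$(\alpha_1,\alpha_2)$ law and is independent of $\rho(Q)$. This law is log-concave. By the moment comparison for log-concave laws, its mean absolute deviation is at least a universal multiple of its standard deviation. Since $\mathbb E[\rho(Q)\mid x_{1:t}]=(\alpha_1+\alpha_2)/n$, we obtain

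$$\mathbb E\big[|F_{Q'}|\mid x_{1:t}\big]\ge\frac cn\Big(\frac1{\alpha_1}+\frac1{\alpha_2}\Big)^{-1/2}.$$

Computing $\mathbb E[1/\rho(Q')]$ under the posterior and under the prior gives

$$\mathbb E\frac1{\alpha_1}\le\mathbb E\frac1{\alpha_1-1}=\frac1{n-1}\cdot\frac{2N-1}{2N2^{-d(j+1)}-1}\le\frac{C2^{dj}}n.$$

The same bound holds for $\mathbb E[1/\alpha_2]$, because $Q\setminus Q'$ contains another child of $Q$. Jensen's inequality now gives $\mathbb E|F_{Q'}|\ge c(n2^{dj})^{-1/2}$. Summing over $Q'$ and squaring,

$$\mathbb E\,W_1(\rho^{(j+1)},\rho^{(j)})^2\ge\frac{c\,2^{(d-2)j}}n.$$

**Summation.** There is a constant $c_1\in(0,1]$ such that, if $\varepsilon4^J\le c_1$, the last term of (17) is absorbed by half of the term $j=J-1$. By (3), the resulting bound also holds at $\varepsilon=0$. Then (16) gives

$$\mathbb E\,\mathrm{Reg}_T\ge c\,\log\Big(1+\frac T{2N}\Big)\sum_{j=0}^{J-1}2^{(d-2)j}.\tag{18}$$

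Suppose $\varepsilon\le\varepsilon_0:=c_1/4$, so that $J=1$ is admissible.

- For $d=1$, take $J=1$.
- For $d=2$, take the largest admissible $J$ with $N\le\max\{4,\sqrt T\}$. Then $J\asymp\log(1+N_T)$, and the logarithm in (18) has order $\log(1+T)$.
- For $d\ge3$, take the largest admissible $J$ with $N\le\max\{2^d,T\}$. Then $N\asymp N_T$.

In each case, (18) is at least $c\Lambda_T$.

**The range $\varepsilon_0\le\varepsilon\le1$.** Here $\Lambda_T\asymp\log(1+T)$. Let $\rho=U\delta_{e_1}+(1-U)\delta_{-e_1}$ with $U\sim\mathrm{Beta}(2,2)$. Put $U_t=\mathbb E[U\mid x_{1:t}]$, and let $w$ be the potential of $\rho_t$.

The function $\tau\mapsto L_\rho(w-\tau y_1)$ has second derivative at most $1/\varepsilon_0$. Since $w$ minimizes $L_{\rho_t}$, its derivative at zero is

$$(U-U_t)\int_{-1}^1\partial_1^2w^\varepsilon(se_1)\,ds .$$

For $x\in\mathcal X$ we have $\kappa^w_x\ge e^{-4/\varepsilon_0}\nu$, and hence $\partial_1^2w^\varepsilon(x)=\operatorname{Var}_{\kappa_x^w}(y_1)/\varepsilon\ge c$. It follows that $L_\rho(w)-\Phi(\rho)\ge c(U-U_t)^2$. Finally, $\mathbb EL_\rho(w)=\mathbb E\Phi(\rho_t)$ and $\mathbb E(U-U_t)^2=1/(5(t+4))$. Thus (16) gives $\mathbb E\,\mathrm{Reg}_T\ge c\log(1+T)$. ∎

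### A.6 Proof of Proposition 3

Let $x_t=\xi_te_1$, where the $\xi_t$ are independent uniform signs. Let $w$ be the potential of their common law; Lemma 1 does not require Assumption 1. The expected loss of any learner is at least that of $w$.

Write $\kappa_\pm=\kappa^w_{\pm e_1}$. Since $\kappa_++\kappa_-=2\nu$, the masses $\kappa_+(y_1\le-q)$ and $\kappa_-(y_1\ge q)$ have a common value $\eta$. The ratio $d\kappa_+/d\kappa_-$ is proportional to $e^{2y_1/\varepsilon}$. Hence $\eta^2\le e^{-4q/\varepsilon}(1-\eta)^2$, and so $\eta\le e^{-2q/\varepsilon}$.

Let $h$ be a continuous function equal to $\operatorname{sign}(y_1)$ on the support of $\nu$. Then $\nu(h)=0$, and for $|\tau|=q/2$,

$$\ell(w+\tau h,x_t)-\ell(w,x_t)=\varepsilon\log\big[(1-\eta)e^{-\xi_t\tau/\varepsilon}+\eta e^{\xi_t\tau/\varepsilon}\big]\le-\xi_t\tau+\varepsilon e^{-q/\varepsilon}.$$

Choose the sign of $\tau$ in hindsight. Khintchine's inequality $\mathbb E|\sum_t\xi_t|\ge\sqrt{T/2}$ then gives

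$$\mathbb E\,\mathrm{Reg}_T\ge\frac q2\sqrt{T/2}-\varepsilon Te^{-q/\varepsilon}.\qquad∎$$
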